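# On the ergodicity and linear convergence of covariance matrix adaptation on nonsmooth scaling-invariant functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normalized Markov chain of CMA-ES with rank-$\mu$ update on scaling-invariant functions. Gissler, Durmus and Auger proved that this chain is irreducible, and obtained a linear rate under the hypothesis that it is positive recurrent. We show that this hypothesis is false in general, and that a correction of second order in the learning rate makes it true.

First, let the covariance matrix be multiplied at each step by $1+\Theta(c^2)$, where $c$ is its learning rate. For convex weights and explicit small learning rates, the chain is then geometrically ergodic on every continuous scaling-invariant function with a unique minimizer. The algorithm converges linearly, almost surely and from every initial condition, with an explicit positive lower bound on the rate. No convexity or smoothness of the objective is needed.

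Second, without this factor, the algorithm converges with positive probability to a nonoptimal point of an explicit Lipschitz function, however small the learning rates are. Moreover, the chain has no invariant probability measure for a generic $C^1$ homogeneous objective.

## 1 Introduction

Consider the minimization of a function $f:\mathbb R^d\to\mathbb R$, $d\ge2$, by the recursion
$$
m_{k+1}=m_k+\eta A_k\bar U_{k+1},\qquad C_{k+1}=e^{\beta}A_k(I+cH_{k+1})A_k^\top, \tag{1.1}
$$
where $A_kA_k^\top=C_k$ and
$$
\bar U_{k+1}=\sum_{i=1}^\lambda w_iU_{k+1}^{i:\lambda},\qquad H_{k+1}=\sum_{i=1}^\lambda w_iU_{k+1}^{i:\lambda}(U_{k+1}^{i:\lambda})^\top-I .
$$
The $U^i_{k+1}$ are independent standard Gaussian vectors. The index $i{:}\lambda$ sorts them by increasing value of $f$ at the offspring $m_k+A_kU^i_{k+1}$.

For $\beta=0$, this is the evolution strategy with covariance matrix adaptation (CMA-ES) with rank-$\mu$ update [15], which is also a natural gradient method [3, 18]. The case $\beta=0$, $\eta=1$ is the algorithm studied in [11]. We call $\beta$ the *inflation*. Such factors are used in ensemble filtering [4] and in estimation-of-distribution algorithms [13].

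On a scaling-invariant function, dividing the state by its scale gives a Markov chain, and stability of this chain implies linear convergence or divergence [5]. For step-size adaptive strategies, Toure, Auger and Hansen [19] proved geometric ergodicity on every $C^1$ scaling-invariant function with a unique minimizer, provided that the step-size grows on linear functions. Their theorem leaves the sign of the rate open. Gissler [10] recently determined the sign on quadratic functions for small learning rates, and transferred the result to nondegenerate local minima.

With a full covariance matrix, the chain lives on a noncompact manifold. Building on [7], Gissler, Durmus and Auger [11] proved that it is an irreducible aperiodic T-chain on continuous scaling-invariant functions with negligible level sets. This was extended to CMA-ES with evolution paths in [12]. Positive recurrence is the main hypothesis of the convergence theorem [11, Theorem 3.2]. To our knowledge, it has been established for a version of CMA-ES only on ellipsoidal functions, in Gissler's thesis [9]. The difficulty is to keep the shape of $C_k$ from degenerating. A bound on the condition number is imposed on the algorithm in [1], and is assumed to hold sufficiently often in the infinite-population analysis [16].

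The purpose of this paper is to decide whether stability holds on the whole class of continuous scaling-invariant functions with a unique minimizer. The answer depends on the terms of order $c^2$ in (1.1). With an inflation of that order it does, and the rate is positive (Theorem 2.1). Without inflation it does not (Theorem 2.2), even for the $C^1$ functions on which step-size adaptation is stable (Theorem 2.3).

The positive result rests on two identities obtained by differentiating along dilations, which is possible whatever the regularity of the level sets. They are combined with the system of inequalities that Eskin, Margulis and Mozes [8] introduced on spaces of lattices. The negative results rest on a Cantor set near which selection is almost random at most scales, so that the sampling distribution collapses before it detects the radial slope.

Section 2 contains the assumptions and the main results, and Section 3 gives applications. The proofs are in Section 4, except for routine ones, which are in the appendix.

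## 2 Main results

### 2.1 The model and assumptions

Fix $\lambda\ge2$, weights $w_1\ge\dots\ge w_\lambda\ge0$ of sum one, $\eta\in(0,1]$, $c\in(0,1)$ and $\beta\ge0$. The initial condition $(m_0,C_0)$ is deterministic, with $C_0$ positive definite. Ties are broken by index. The law of (1.1) does not depend on the choice of the square roots $A_k$.

We place the minimizer at the origin. Let $\mathcal P$ be the set of continuous functions $p:\mathbb R^d\to[0,\infty)$ that are positive outside the origin and satisfy $p(\rho x)=\rho p(x)$ for $\rho>0$.

**H1.** *We have $f=\varphi\circ p$, where $p\in\mathcal P$ and $\varphi$ is strictly increasing.*

Recall that $f$ is *scaling-invariant* if $f(x)\le f(x')\Leftrightarrow f(\rho x)\le f(\rho x')$ for all $\rho>0$. Every continuous scaling-invariant function whose unique minimizer is $0$ satisfies H1; see [20] or Appendix A. Since only rankings are used, we may take $f=p$. As in [11],
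$$
\theta_k=(z_k,\Sigma_k)=\Big(\frac{m_k}{(\det C_k)^{1/(2d)}},\ \frac{C_k}{(\det C_k)^{1/d}}\Big)
$$
is then a Markov chain on $\mathsf X=\mathbb R^d\times\{\Sigma\succ0:\det\Sigma=1\}$. We denote its kernel by $P$.

Our conditions involve $p$ only through a number $\Lambda\ge1$ such that, for some invertible matrix $B$,
$$
|Bx|\le p(x)\le\Lambda|Bx|\quad\text{for all }x. \tag{2.1}
$$
Such a number always exists. The weights enter through the polynomial
$$
\omega(q)=\lambda\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}q^{i-1}(1-q)^{\lambda-i},\qquad q\in[0,1],
$$
which is the usual expected weight of the quantile $q$ [2, 18]. It is nonincreasing and has integral one. Its maximum is $\Omega=\lambda w_1$.

**H2.** *The polynomial $\omega$ is convex and nonconstant on $[0,1]$.*

This holds when the sequence $(w_i)$ is convex and nonconstant. Examples are the default weights $w_i\propto(\log\frac{\lambda+1}2-\log i)_+$ and the selection of the single best offspring. Set
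$$
\alpha=\int_0^1\sqrt{|\omega'(q)|\,q(1-q)}\,dq,\qquad 
\iota=\frac{2\alpha^2}{3+\log\Lambda},\qquad 
S=\mathbb E\max_{\sigma\in\mathfrak S_\lambda}\Big|\sum_iw_iU^{\sigma(i)}\Big|^2 .
$$
We have $S\le\Omega d$. Also $\iota<1$, because $\alpha^2\le\int_0^1q|\omega'(q)|\,dq\le1$.

**H3.** *The parameters satisfy*
$$
\eta S\le\frac\iota8,\qquad cd\le\frac{\eta\iota}8,\qquad 4\Omega(d+1)c^2\le\beta\le\frac{c\iota}{4d}.
$$

Under H1 and H2, one can meet H3 by choosing $\eta$, then $c$, then $\beta$.

For the negative results, let $\xi_1,\dots,\xi_\lambda$ be independent standard normal variables, with order statistics $\xi_{i:\lambda}$. Define
$$
2\chi_0=\beta+\mathbb E\log\Big(1-c+c\sum_iw_i\xi_i^2\Big),\qquad 
2\chi_1=\beta+\mathbb E\log\Big(1-c+c\sum_iw_i\xi_{i:\lambda}^2\Big).
$$
Thus $\chi_0$ is the growth rate of a standard deviation under random selection, and $\chi_1$ is its growth rate along the gradient of a linear function.

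**H4.** *We have $\chi_0<0<\chi_1$.*

When $\beta=0$, the first inequality always holds, by Jensen's inequality. The second is the analogue of the condition of [19].

### 2.2 Main results

**Theorem 2.1.** *Assume H1–H3.*

*(i) The chain $\{\theta_k\}$ is positive Harris recurrent and geometrically ergodic. Under its invariant law $\pi$, some positive powers of $|z|$ and of the condition number of $\Sigma$ are integrable.*

*(ii) There is a constant $\mathrm{CR}\ge c\iota/(8d)$ such that, for every initial condition, almost surely,*
$$
\lim_{k\to\infty}\frac1k\log|m_k|=\lim_{k\to\infty}\frac1{2k}\log\lambda_i(C_k)=-\mathrm{CR},\qquad i=1,\dots,d,
$$
*where $\lambda_i(C_k)$ is the $i$-th largest eigenvalue of $C_k$.*

The next two theorems do not assume H2 or H3. In particular they apply to the algorithm of [11] whenever $\chi_1>0$.

**Theorem 2.2.** *There is a Lipschitz function $p^\dagger\in\mathcal P$, given by (4.9), with the following property. For all parameters satisfying H4 and every initial condition, with positive probability $C_k\to0$ and $m_k$ converges to a point $m_\infty\ne0$. The chain $\{\theta_k\}$ is transient.*

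The limit is not even a local minimizer, since $p^\dagger(\rho m_\infty)=\rho\, p^\dagger(m_\infty)$.

Let $\mathcal P^1$ be the set of $p\in\mathcal P$ that are $C^1$ outside the origin. By restriction to the unit sphere, it is an open subset of the Banach space $C^1(\mathbb S^{d-1})$. For $p\in\mathcal P^1$, the function $p^2$ satisfies the assumptions of [19].

**Theorem 2.3.** *Assume H4. For every $p$ in a dense $G_\delta$ subset of $\mathcal P^1$, the chain $\{\theta_k\}$ has no invariant probability measure.*

These results concern (1.1), which has neither evolution paths nor a separate step-size. The mixing rate in Theorem 2.1(i) comes from a compactness argument and is not explicit.

## 3 Applications

### 3.1 The order of the necessary inflation

Suppose that $\omega$ is convex and not affine, as for the default weights with $\lambda\ge3$. Let $\gamma$ and $F_\gamma$ be the standard normal density and distribution function. Integration by parts gives
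$$
\sum_iw_i\mathbb E\xi_{i:\lambda}^2-1=\frac12\int\omega''(F_\gamma)\gamma^3>0 .
$$
Hence $\chi_1>0$ for small $c$. Also $2\chi_0=\beta-c^2\sum_iw_i^2+O(c^3)$.

Now take $f=p^\dagger$, $\eta S\le\iota/8$, $\beta=\vartheta c^2$ with $\vartheta$ fixed, and $c$ small. If $\vartheta<\sum_iw_i^2$, premature convergence has positive probability. If $\vartheta\ge4\Omega(d+1)$, linear convergence is almost sure. The order $c^2$ in H3 is therefore optimal.

### 3.2 Explicit parameters

Under H2, the choice
$$
\eta=\frac{\iota}{8\Omega d},\qquad c=\frac{\iota^2}{64\Omega d^2},\qquad \beta=4\Omega(d+1)c^2
$$
satisfies H3. It gives $\mathrm{CR}\ge\iota^3/(512\,\Omega d^3)$ for all $p\in\mathcal P$ satisfying (2.1), including nowhere differentiable ones. For every norm one can take $\Lambda=\sqrt d$, by John's theorem. For the nonconvex functions $\|Bx\|_q$ with $0<q<1$, one can take $\Lambda=d^{1/q-1/2}$. With fixed weights and fixed $q$, the bound is of order $(d\log d)^{-3}$ in both cases.

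The value $\eta=1$ is allowed when selection is mild. For $w_i=\lambda^{-1}\big(1+\varepsilon\frac{\lambda+1-2i}{\lambda-1}\big)$ we have $\alpha^2=\pi^2\varepsilon/32$ and $S\le2d/\lambda+2d\varepsilon^2$. So $S\le\iota/8$ if $\varepsilon$ is small and $\lambda\ge\varepsilon^{-2}$.

### 3.3 Learning a metric without a Hessian

**Corollary 3.1.** *Assume H1–H3 and $p(x)=p_0(Bx)$, where $|\det B|=1$. Suppose that $p_0$ is invariant under a group of orthogonal matrices acting irreducibly on $\mathbb R^d$. Then, almost surely,*
$$
\frac1k\sum_{j<k}\log(B\Sigma_jB^\top)\to0 .
$$

*Proof.* By the equivariance (P1) below, we may assume $B=I$. Since $\pi$ is unique, it is invariant under the group. The symmetric matrix $\int\log\Sigma\,d\pi$ therefore commutes with the group, so it is scalar. Its trace is zero. Conclude by the law of large numbers [17, Theorem 17.0.1]. ∎

In this averaged sense the algorithm learns $(B^\top B)^{-1}$. For the Euclidean norm, this is the learning of the inverse Hessian studied in [9]. The corollary also covers $\|Bx\|_q$ for every $q\in(0,\infty]$.

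## 4 Proofs

A *run on $f$* is a process (1.1), in any dimension. Unless stated otherwise, $A_k$ is the lower triangular Cholesky factor of $C_k$. We put $y_k=A_k^{-1}m_k$, so that $|y_k|^2=z_k^\top\Sigma_k^{-1}z_k$. The letter $K$ denotes constants that do not depend on the initial state and may change from line to line.

### 4.1 Preliminary results

#### 4.1.1 Elementary properties and controllability

We use four facts repeatedly.

**(P1) Equivariance.** If $(m_k,C_k)$ is a run on $f$ and $B$ is invertible, then $(Bm_k+x_0,BC_kB^\top)$ is a run on $x\mapsto f(B^{-1}(x-x_0))$.

**(P2) Increments.** Let $\Gamma_k=2+\max_i|U_k^i|^2$. These variables are i.i.d. and have moments of all orders. Whatever the ranking,
$$
|\bar U_k|^2\le\Gamma_k,\qquad (1-c)I\preceq I+cH_k\preceq\Gamma_kI .
$$
Hence $\log\lambda_i(C)$ and $\log(1+|y|^2)$ change by at most $K\log\Gamma_k$ at step $k$. Also $C_{k+1}\succeq aC_k$, where $a=e^\beta(1-c)$.

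**(P3) Exponentiation** (as in [14]). If $|X|\le X^*$ and $\mathbb EX\le-\kappa$, then $\mathbb Ee^{\varepsilon X}\le1-\varepsilon\kappa+\varepsilon^2\,\mathbb Ee^{X^*}$ for $0<\varepsilon\le1$.

**(P4) Continuity.** Let $f_j\to f$ locally uniformly, where $f$ is continuous with negligible level sets, and let the initial conditions converge. Drive all runs by the same Gaussian vectors. Then the runs on $f_j$ converge almost surely to the run on $f$ at each fixed time. Indeed, the limit run has no ties, so by induction on time the rankings eventually agree.

Functions of $\mathcal P$ have negligible level sets, because each ray meets a level set at most once. The next two statements adapt the control arguments of [11] and are proved in Appendix A.

**Lemma 4.1.** *Suppose $a<1$. In any dimension, let $\mathsf C$ be a compact set and $\mathsf O$ a nonempty open set of pairs $(m,C)$. There are $T\ge1$ and $q>0$ such that $\mathbb P((m_T,C_T)\in\mathsf O)\ge q$ for every initial condition in $\mathsf C$ and every objective.*

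**Proposition 4.2.** *Under H1, the kernel $P$ is irreducible and aperiodic, and compact sets are small. Every neighborhood of $(0,I)$ is reached with positive probability from every state.*

#### 4.1.2 Two dilation identities

We need to allow degenerate objectives. For $n\le d$, let $\mathcal Q_n$ be the set of continuous, positively $1$-homogeneous functions on $\mathbb R^n$ that satisfy (2.1) for some *nonzero* linear map $B$. They are positive almost everywhere and have negligible level sets.

**Lemma 4.3.** *Assume H2. Consider one step of a run on $p\in\mathcal Q_n$, and let $y=y_0$. There is $J\ge\iota$, depending on the state, such that*
$$
y^\top\mathbb E\bar U+\mathbb E\operatorname{tr}H=-J,\qquad y^\top(\mathbb EH)y\ge-2nJ-3n .
$$

*Proof.* Replacing $p$ by $p\circ A_0$, assume $C_0=I$. Let $U$ be standard Gaussian, $X=y+U$ and $Y=\log p(X)$. Let $F$ be the distribution function of $Y$, and put $\psi=\omega\circ F$. Conditioning on one offspring gives, for $\phi$ of polynomial growth,
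$$
\mathbb E\sum_iw_i\phi(U^{i:\lambda})=\mathbb E[\psi(Y)\phi(U)]. \tag{4.1}
$$

*Integration by parts.* The density of $e^tX$ is
$$
\gamma_t(x)=(2\pi)^{-n/2}\exp\big(-nt-|e^{-t}x-y|^2/2\big).
$$
By homogeneity, $F(s-t)=\int_{\{\log p\le s\}}\gamma_t$. Differentiating at $t=0$ shows that $F$ is smooth with bounded derivatives, and so is $\psi$. The density $\rho=F'$ is integrable and Lipschitz, so it vanishes at infinity.

For a polynomial $\phi$, homogeneity also gives
$$
\mathbb E[\psi(Y+t)\phi(X)]=\int\psi(\log p(x))\,\phi(e^{-t}x)\,\gamma_t(x)\,dx .
$$
Put $D=x\cdot\nabla$ and $G(x)=x^\top(x-y)-n$. Differentiating at $t=0$, we get the Stein-type identity
$$
\mathbb E[\psi'(Y)\phi(X)]=\mathbb E[\psi(Y)(G\phi-D\phi)(X)]. \tag{4.2}
$$
The same identity holds with $\psi'$ in place of $\psi$.

Write $L=y^\top U$ and $Q=|U|^2-n$. Then
$$
G=L+Q,\qquad DL=|y|^2+L,\qquad DQ=2(L+Q+n).
$$
Taking $\phi=1$ in (4.2) and using (4.1) gives the first identity, with
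$$
J=-\mathbb E\psi'(Y)=\int|\omega'(F)|\rho^2 .
$$

Next take $\phi=L-Q-1=G-2Q-1$. Then $G\phi-D\phi=L^2-|y|^2-Q^2+Q+2n$. Since $\mathbb E[\psi'(Y)G]=\mathbb E\psi''(Y)$, we obtain
$$
y^\top(\mathbb EH)y=\mathbb E\psi''(Y)+\mathbb E\big[|\psi'(Y)|(2Q+1)\big]+\mathbb E\big[\psi(Y)(Q^2-Q-2n)\big].
$$
The second term is at least $-2nJ$, because $Q\ge-n$. The third is at least $-3n$, because $\psi\ge0$ and $\mathbb E\psi(Y)=1$. For the first,
$$
\psi''\rho=\tfrac12\omega''(F)\rho^3+\tfrac12\big(\omega'(F)\rho^2\big)',
$$
so $\mathbb E\psi''(Y)=\frac12\int\omega''(F)\rho^3\ge0$ by H2.

*Lower bound on $J$.* Let $(X',Y')$ be an independent copy of $(X,Y)$. By the Cauchy–Schwarz inequality,
$$
\alpha^2\le J\int F(1-F)=\tfrac12J\,\mathbb E|Y-Y'| .
$$
The Gaussian vectors $Z^\pm=B(X\pm X')/2$ are independent. Given $Z^+$, the variable $\xi=\langle Z^-,Z^+\rangle/|Z^+|^2$ is a nondegenerate centered normal variable. The components of $BX$ and $BX'$ orthogonal to $Z^+$ have the same norm. Removing them moves the ratio $|BX|/|BX'|$ away from one. Hence, by (2.1),
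$$
|Y-Y'|\le\log\Lambda+\log\frac{1+|\xi|}{\big|1-|\xi|\big|}.
$$
Whatever the variance of $\xi$, the density of $|\xi|$ at $x$ is at most $1/(2x)$. Moreover $\int_0^\infty\log\frac{1+x}{|1-x|}\,\frac{dx}x=\pi^2/2$. Thus $\mathbb E|Y-Y'|\le\log\Lambda+3$, which gives $J\ge\iota$. ∎

### 4.2 Ergodicity and linear convergence

In this section we assume H1–H3.

#### 4.2.1 Decrease of the volume

Define
$$
\Phi_k=\log\det C_k+\frac{ce^\beta}{2\eta}|y_k|^2 .
$$
Potentials that combine a log-determinant with a quadratic term are classical for quasi-Newton methods [6]. By H3, the coefficient of $|y_k|^2$ is at most one.

**Proposition 4.4.** *For every run on a function of $\mathcal Q_n$, $n\le d$,*
$$
\mathbb E\Phi_1\le\Phi_0-\frac{c\iota}4,\qquad \mathbb E|y_1|^2\le e^{-\beta/4}|y_0|^2+2d .
$$

*Proof.* Write $y=y_0$ and $M=(I+cH)^{-1}$. Since $c\le1/3$, we have $M\preceq\frac32I$. Put $v=\eta\bar U-cHy$. Then $y+\eta\bar U=M^{-1}y+v$, so
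$$
e^\beta|y_1|^2=(y+\eta\bar U)^\top M(y+\eta\bar U)=|y|^2+2\eta\,y^\top\bar U-c\,y^\top Hy+v^\top Mv .
$$
By Jensen's inequality and (4.1), for every fixed vector $x$,
$$
\mathbb E|Hx|^2\le\Omega\,\mathbb E|(UU^\top-I)x|^2\le\Omega(d+1)|x|^2. \tag{4.3}
$$
Hence
$$
\mathbb E[v^\top Mv]\le3\eta^2S+3\Omega(d+1)c^2|y|^2\le3\eta^2S+\tfrac34\beta|y|^2 .
$$
Lemma 4.3 and H3 now give
$$
\begin{aligned}
e^\beta\,\mathbb E|y_1|^2&\le(1+\tfrac34\beta)|y|^2-2\eta\,\mathbb E\operatorname{tr}H-2(\eta-cd)J+3cd+3\eta^2S\\
&\le(1+\tfrac34\beta)|y|^2-2\eta\,\mathbb E\operatorname{tr}H-\eta\iota .
\end{aligned}
$$
The second claim follows because $\operatorname{tr}H\ge-d$.

For the first claim, multiply this inequality by $c/(2\eta)$ and add
$$
\mathbb E\log\det C_1\le\log\det C_0+d\beta+c\,\mathbb E\operatorname{tr}H .
$$
The traces cancel, and we get $\mathbb E\Phi_1\le\Phi_0+d\beta-c\iota/2\le\Phi_0-c\iota/4$. ∎

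#### 4.2.2 Large spectral gaps

Let $\ell_1\ge\dots\ge\ell_d$ be the logarithms of the eigenvalues of $\Sigma$. Put $\Psi_r(\Sigma)=\ell_1+\dots+\ell_r$, so that $\Psi_0=\Psi_d=0$. Let $\kappa=c\iota/(4d)$.

When $\ell_r-\ell_{r+1}$ is large, selection only sees the $r$ longest axes. Their volume shrinks by Proposition 4.4, while the volume of the other axes does not.

**Lemma 4.5.** *For $0<r<d$, $R>0$ and $T\ge1$, there is $\ell^*$ such that*
$$
\mathbb E[\Psi_r(\Sigma_T)-\Psi_r(\Sigma_0)]\le-\kappa T+R^2+1
$$
*whenever $|y_0|\le R$ and $\ell_r(\Sigma_0)-\ell_{r+1}(\Sigma_0)\ge\ell^*$.*

*Proof.* Take a sequence of initial states with $|y_0|\le R$ and gap tending to infinity. It suffices to show that, along a subsequence, the expectations have a limit at most $R^2-\kappa T$.

Choose the root $A_0=OD$, with $O$ orthogonal and $D$ diagonal with nonincreasing positive entries. By (P1), we can write $C_k=A_0\tilde C_kA_0^\top$, where $(\tilde m_k,\tilde C_k)$ is a run on $x\mapsto p(A_0x/\|A_0\|)$ started at $(y_0,I)$.

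Along a subsequence, $y_0$ converges and $A_0/\|A_0\|\to A$. The matrix $A$ is nonzero and its last $d-r$ columns vanish. By (P4), the runs converge to a run $(\hat m_k,\hat C_k)$ on $p\circ A$, with $\hat C_0=I$ and $|\hat m_0|\le R$.

The product of the $r$ largest eigenvalues of $C$ is the norm of the exterior power $\wedge^rC$. Because the gap diverges, $\wedge^rD/\|\wedge^rD\|$ tends to the orthogonal projector on $e_1\wedge\dots\wedge e_r$. Write $C^{[r]}$ for the upper left $r\times r$ block of $C$. Then $\|\wedge^rC_T\|/\|\wedge^rC_0\|\to\det\hat C_T^{[r]}$, and
$$
\Psi_r(\Sigma_T)-\Psi_r(\Sigma_0)\to\Big(1-\frac rd\Big)\log\det\hat C_T^{[r]}-\frac rd\log\frac{\det\hat C_T}{\det\hat C_T^{[r]}}. \tag{4.4}
$$
The expectations converge too, by (P2).

The objective $p\circ A$ depends only on the first $r$ coordinates. Since the Cholesky factor is lower triangular, these coordinates of $\hat m_k$, together with $\hat C_k^{[r]}$, form a run on a function of $\mathcal Q_r$. Proposition 4.4 gives $\mathbb E\log\det\hat C_T^{[r]}\le R^2-c\iota T/4$. So the first term of (4.4) has expectation at most $R^2-\kappa T$.

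It remains to show that the last logarithm in (4.4) has nonnegative expectation. Let $M_{>r}$ be the lower right block of $M=(I+cH)^{-1}=I-cH+c^2HMH$. By the Schur complement formula, the one-step increment of this logarithm is
$$
(d-r)\beta-\log\det M_{>r}\ \ge\ \sum_{j>r}(\beta+1-M_{jj})\ \ge\ \sum_{j>r}\Big(\beta+cH_{jj}-\tfrac32c^2|He_j|^2\Big).
$$
The coordinates $j>r$ of the Gaussian vectors do not affect the ranking, so $\mathbb EH_{jj}=0$. By (4.3) and H3, the increment has nonnegative expectation. ∎

#### 4.2.3 Proof of Theorem 2.1

*Drift for each $r$.* Put $Z_k=\log(1+|y_k|^2)$ and $b_0=1+2d/(1-e^{-\beta/4})$. Proposition 4.4 and Jensen's inequality give
$$
\mathbb E[Z_T-Z_0]\le\log\frac{b_0+e^{-\beta T/4}|y_0|^2}{1+|y_0|^2}\le\log b_0. \tag{4.5}
$$
By (P2), the expected one-step increments of all the $\Psi_r$ are bounded by some $K_0$. Let $u=\kappa/(2\log b_0)$. Choose $R$, and then $T$, so large that

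- the middle term of (4.5) is at most $-(K_0+1)/u$ when $|y_0|\ge R$;
- $\kappa T\ge2R^2+4$.

Consider the expected increment of $\Psi_r+uTZ$ over $T$ steps. If $|y_0|\ge R$, it is at most $K_0T-(K_0+1)T\le-1$. If $|y_0|\le R$, $0<r<d$ and $\ell_r-\ell_{r+1}\ge\ell^*$, Lemma 4.5 bounds it by $-\kappa T+R^2+1+\kappa T/2\le-1$.

Set $V_r=\exp(\varepsilon(\Psi_r+uTZ))$. By (P2) and (P3), for small $\varepsilon$ there is $\varrho<1$ such that $P^TV_r\le\varrho V_r$ in these two cases. Everywhere, $P^TV_r\le KV_r$. For $0<r<d$,
$$
V_r=e^{\varepsilon(\ell_r-\ell_{r+1})/2}\sqrt{V_{r-1}V_{r+1}} .
$$
Also $V_0=V_d$ is bounded on $\{|y|\le R\}$. Therefore, on all of $\mathsf X$,
$$
P^TV_r\le\varrho V_r+K\sqrt{V_{r-1}V_{r+1}}\quad(0<r<d),\qquad P^TV_0\le\varrho V_0+K .
$$

*Combining the drifts.* Following [8], let $V=\sum_{r=0}^d\delta^{r(d-r)}V_r$. The value of $r(d-r)$ exceeds the average of its two neighboring values by one. Hence $\delta^{r(d-r)}\sqrt{V_{r-1}V_{r+1}}\le\delta V$, and
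$$
P^TV\le\bar\varrho V+2K,\qquad \bar\varrho=\varrho+dK\delta .
$$
Choose $\delta$ so that $\bar\varrho<1$. We have $V\ge1$. The sublevel sets of $V$ are compact, because $V_0$ controls $|y|$, $V_1$ controls $\ell_1$, and $\det\Sigma=1$.

The function $\bar V=\sum_{j<T}\bar\varrho^{-j/T}P^jV$ satisfies $V\le\bar V\le KV$ and
$$
P\bar V\le\bar\varrho^{1/T}\bar V+K .
$$
Its sublevel sets are small by Proposition 4.2. An irreducible aperiodic chain with such a drift is positive Harris recurrent and geometrically ergodic, and $\pi(\bar V)<\infty$ [17, Theorems 9.1.8, 14.3.7 and 15.0.1]. This proves (i), since $|z|\le e^{\ell_1/2}|y|$ and the condition number is at most $e^{d\ell_1}$.

*The rate.* The increments of $\log\det C_k$ have bounded second moments. Their conditional expectations have the form $h(\theta_k)$ with $h$ bounded. The laws of large numbers for martingales and for positive Harris chains give
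$$
\frac1k\log\det C_k\to\pi(h)=:-2d\,\mathrm{CR},
$$
almost surely and in $L^1$. Proposition 4.4 gives $\mathbb E\log\det C_k\le\Phi_0-kc\iota/4$. Hence $\mathrm{CR}\ge c\iota/(8d)$.

Since $\sup_k\mathbb EV(\theta_k)<\infty$, the Borel–Cantelli lemma gives $\log V(\theta_k)=o(k)$. So $\ell_i(\Sigma_k)=o(k)$ and $Z_k=o(k)$. This proves the claim on the eigenvalues and the upper bound on $|m_k|$.

For the lower bound, write $m_{k+1}=A_k(y_k+\eta\bar U_{k+1})$. The vector $\bar U_{k+1}$ equals one of $\lambda!$ nondegenerate Gaussian vectors independent of the past. Thus $\mathbb P(|y_k+\eta\bar U_{k+1}|\le1/k)\le Kk^{-d}$. This is summable, and the Borel–Cantelli lemma completes the proof. ∎

### 4.3 Instability without sufficient inflation

In this section we assume H4. It implies $a<1$, since $\log a\le2\chi_0$.

#### 4.3.1 A one-dimensional objective

Let $b\ge4$ be even. Let $\mathsf E_b$ be the set of sums $\sum_{i\ge1}j_ib^{-i}$ with digits $j_i\in\{0,2,\dots,b-2\}$, and let
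$$
g=g_b=\operatorname{dist}(\cdot,\mathsf E_b).
$$
A *cell of level $n$* is the convex hull of the points of $\mathsf E_b$ whose first $n$ digits are prescribed. Its length lies in $[b^{-n}/2,b^{-n}]$, and it contains $b/2$ cells of level $n+1$.

In a cell of level $n$ with left endpoint $x$, the set $\mathsf E_b$ coincides with $x+b^{-n-1}(\mathsf E_b+2\mathbb Z)$. Both endpoints of the cell belong to $\mathsf E_b$. So, on the cell, $g$ agrees with a function of period $2b^{-n-1}$ and is bounded by this period.

**Lemma 4.6.** *For fixed $b$ and a standard normal variable $\xi$,*
$$
\lim_{\varepsilon\to0}\ \sup_{t,v\in\mathbb R,\ 0<s\le1}\mathbb P\big(|g(t+s\xi)-v|\le\varepsilon s\big)=0 .
$$

*Proof.* Choose $n$ with $b^{-n}\le s<b^{1-n}$. The interval $[t-Ls,t+Ls]$ meets at most $L'=2Lb+2$ cells of level $n$. It therefore meets at most $L'(b/2)^j$ cells of level $n+j$, of total length at most $L'2^{-j}s$. Each remaining subinterval splits into at most two pieces on which $g$ is affine with slope $\pm1$. So the probability is at most
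$$
\mathbb P(|\xi|>L)+L'2^{-j}+4\varepsilon\big(L'(b/2)^j+1\big).
$$
Choose $L$, then $j$, then $\varepsilon$. ∎

Let $(t_k,s_k^2)$ be a one-dimensional run on $g$, and define
$$
\Xi(t,s)=2\log(s+g(t))-\log s\ \ge\ \log s .
$$
For a given $\Delta>0$, put
$$
X_k^1=\Xi(t_k,s_k)-\Xi(t_0,s_0),\qquad X_k^2=(\chi_0-\Delta)k-\log(s_k/s_0).
$$
Since $g$ is $1$-Lipschitz, the increments of both processes are bounded by $K\log\Gamma_k$, with $K$ independent of $b$. The next proposition says that the run approaches $\mathsf E_b$, while $s_k$ decreases at most slightly faster than under random selection.

**Proposition 4.7.** *Let $\Delta>0$. For every large even $b$, there are $T\ge1$ and $\kappa'>0$ with the following property. From every initial state with $s_0\le1$, there is a stopping time $1\le\nu\le T$ such that $\mathbb EX_\nu^i\le-\kappa'$ for $i=1,2$.*

*Proof.* The constants of Steps 1–3 do not depend on $b$.

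*Step 1: far from $\mathsf E_b$.* Suppose $g(t_0)\ge Ds_0$. With probability tending to one as $D\to\infty$, all offspring lie in the component of $\mathbb R\setminus\mathsf E_b$ that contains $t_0$. There $g$ is affine or a tent function. Up to a reflection, it ranks the normal variables $\xi_i$ either by decreasing $\xi_i$, or by decreasing $|\xi_i+z|$ for some $z\ge0$.

If $\xi_i<\xi_j$ and $|\xi_i+z|>|\xi_j+z|$, then $\xi_i+\xi_j<0$, so $\xi_i^2>\xi_j^2$. We can therefore pass from the first ranking to the second by adjacent transpositions, each of which moves a larger square to a better rank. None of them decreases the weighted sum of squares. Hence, as $D\to\infty$,
$$
\mathbb E\log(s_1/s_0)\ge\chi_1-o(1).
$$
The expected increment of $\log(s+g(t))$ is at most $K/D$. We fix $D$ so large that $\mathbb EX_1^i\le-\chi_1/2$ for $i=1,2$, and take $\nu=1$ in this case.

*Step 2: inside a cell.* We claim that there are $R$, $N_0$, $\kappa_0>0$ and numbers $Q(N)$ such that, for $N\ge N_0$,
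$$
\mathbb EX_N^i\le-\kappa_0N,\qquad i=1,2, \tag{4.6}
$$
whenever $[t_0-Rs_0,t_0+Rs_0]$ lies in a cell of level $n$ and $s_0\ge Q(N)b^{-n-1}$.

Rescale so that $(t_0,s_0)=(0,1)$. Call *neutral* the run in which the ranking is replaced by the identity, and let $s_k^\circ$ be its standard deviation. Then $\log s_k^\circ$ is a random walk with drift $\chi_0<0$, so $\sum_ks_k^\circ\Gamma_{k+1}<\infty$ almost surely. Given $\varepsilon>0$, choose $R$ so that, with probability at least $1-\varepsilon$, all its means and offspring stay in $[1-R,R-1]$ forever.

We next couple the neutral run with the run on any function $\tilde g$ of small period $\varpi$. At a state $(t,s)$, put $h=\varpi/s$. Let $\xi$ be standard normal, and let $v$ be independent of $\xi$ and uniform on $[0,1)$. The variable $\xi'=h(\lfloor\xi/h\rfloor+v)$ has three properties:

- its law is within total variation distance $Kh$ of the standard normal law;
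- $|\xi'-\xi|\le h$;
- $\tilde g(t+s\xi')$ depends only on $v$.

Apply this independently to each offspring. The ranking is then independent of the $\xi_i$, so the ranked $\xi_i$ drive a neutral run. Moreover $h\le\varpi a^{-N/2}$ during the first $N$ steps. Under this coupling, the differences between the states and between the ranked offspring of the two runs, up to time $N$, tend to zero in probability as $\varpi\to0$. The convergence is uniform in $\tilde g$.

Take for $\tilde g$ the periodic function that agrees with $g$ on the cell. Then $\varpi\le2/Q(N)$. If $Q(N)$ is large, the following holds with probability at least $1-2\varepsilon$. The runs on $g$ and $\tilde g$ coincide up to time $N$, $|\log s_N-\log s_N^\circ|\le1$, and $g(t_N)\le s_N$. On this event,
$$
X_N^1\le\log s_N^\circ+3,\qquad X_N^2\le(\chi_0-\Delta)N-\log s_N^\circ+1 .
$$
All these variables have $L^2$ norm at most $KN$. By the Cauchy–Schwarz inequality,
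$$
\mathbb EX_N^i\le-\min(|\chi_0|,\Delta)N+3+KN\sqrt\varepsilon .
$$
Choosing $\varepsilon$ small and $N_0$ large proves (4.6).

*Step 3: entering a cell.* We claim that for every $M\ge1$ there is $Q_M\ge1$ with the following property. Suppose that a cell $I$ of level $n$ satisfies
$$
|I|\ge s_0/M,\qquad \operatorname{dist}(t_0,I)\le Ms_0,\qquad s_0\ge Q_Mb^{-n-1}. \tag{4.7}
$$
Then $\mathbb EX_\nu^i\le-1$, $i=1,2$, for a stopping time $\nu$ bounded in terms of $M$.

Choose a subinterval of $I$ of length $s_0/M$ nearest to $t_0$, and map it affinely onto $[0,1]$. The initial state then lies in a compact set that depends only on $M$. By Lemma 4.1, there are $T_M$ and $q_M>0$ such that the event
$$
\mathcal E=\big\{[t_{T_M}-Rs_{T_M},\,t_{T_M}+Rs_{T_M}]\subset I\big\}
$$
has probability at least $q_M$.

Choose $N\ge N_0$ with $KT_M-q_M\kappa_0N\le-1$, where $K$ bounds the expected increments of the $X^i$. Put $Q_M=\max(1,Q(N)a^{-T_M/2})$ and $\nu=T_M+N\mathbf 1_{\mathcal E}$. Since $s_{T_M}\ge a^{T_M/2}s_0$, Step 2 applies at time $T_M$ on $\mathcal E$. This proves the claim.

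*Step 4: choice of $b$.* Let $M=\max(D,2)$ and $M'=\max(D,2Q_M)$, and take $b\ge Q_{M'}$. By Step 1, we may assume $g(t_0)<Ds_0$. Choose $n\ge0$ with
$$
Q_Mb^{-n-1}<s_0\le Q_Mb^{-n}.
$$
Let $I$ be the cell of level $n$ that contains a point of $\mathsf E_b$ nearest to $t_0$. If $s_0\le b^{-n}$, then (4.7) holds with $M$. Otherwise $s_0>b^{-n}\ge Q_{M'}b^{-n-1}$ and $|I|\ge s_0/(2Q_M)$, so (4.7) holds with $M'$. ∎

#### 4.3.2 A trap in dimension $d$

Write $m^{(j)}$ for the coordinates of $m$. For $2\le j\le d$, put
$$
s^2=C_{11},\qquad \tau_j=C_{1j}/C_{11},\qquad h_j^2=C_{jj}-C_{1j}^2/C_{11}.
$$
The coordinates $1$ and $j$ of $AU$ are $s\xi$ and $\tau_js\xi+h_j\zeta$. Here $\xi$ is the first coordinate of $U$, and $\zeta$ is standard normal and independent of $\xi$. With $(\xi_i,\zeta_i)$ denoting the ranked pairs, let
$$
G=(1-c)I_2+c\sum_iw_i\binom{\xi_i}{\zeta_i}\binom{\xi_i}{\zeta_i}^{\!\top}.
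$$
Its eigenvalues lie in $[1-c,\Gamma]$. One step of (1.1) gives
$$
s'^2=e^\beta s^2G_{11},\qquad 
h_j'^2=e^\beta h_j^2\Big(G_{22}-\frac{G_{12}^2}{G_{11}}\Big),\qquad 
\tau_j'=\tau_j+\frac{h_j}s\,\frac{G_{12}}{G_{11}}. \tag{4.8}
$$
If the objective depends only on $x_1$, the ranked $\zeta_i$ are independent standard normal variables. In that case
$$
\mathbb E\log(h_j'/h_j)\le\chi_0-\Delta,\qquad\text{where}\quad \Delta=\frac12\,\mathbb E\min\frac{G_{12}^2}{G_{11}G_{22}}>0
$$
and the minimum is over all $\lambda!$ rankings. From now on we use this value of $\Delta$, and take $b$ as in Proposition 4.7. Define
$$
\mathsf R_\delta=\big\{(m,C):\ |m-e_d|<\delta,\ \ s<\delta,\ \ |\tau_j|<\delta\ \text{ and }\ h_j/s<\delta\ \text{ for all }j\ge2\big\}.
$$

**Proposition 4.8.** *Suppose that $f(x)=x_d+\varepsilon_0x_d\,g(x_1/x_d)$ in a neighborhood of $e_d$, for some $\varepsilon_0>0$. For every small $\delta$, there is a nonempty open set of initial conditions from which, with probability at least $1/2$, the run stays in $\mathsf R_\delta$ forever, $C_k\to0$, and $m_k$ converges.*

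*Proof.* On $\mathsf R_\delta$, define
$$
\Xi_1=\Xi\big(m^{(1)}/m^{(d)},\,s/m^{(d)}\big),\qquad \Xi_j=\log(h_j/s)\quad(j\ge2).
$$
Let $\varsigma$ be the exit time from $\mathsf R_\delta$. In this set $\|C\|\le Ks^2$. So the increments of all the $\Xi_j$ at times $k<\varsigma$ are bounded by $K\log\Gamma_k$.

*A comparison run.* Fix an initial state in $\mathsf R_\delta$, and let $r=m_0^{(d)}$. Call *flat* the run on $x\mapsto g(x_1/r)$ with the same initial state and the same Gaussian vectors. For this run, define $\Xi_1$ with $r$ in place of $m^{(d)}$.

The first coordinate of the flat run, divided by $r$, is a run on $g$. Let $\nu\le T$ be the stopping time given for it by Proposition 4.7. By optional stopping,
$$
\mathbb E\log(h_{j,\nu}/h_{j,0})\le(\chi_0-\Delta)\,\mathbb E\nu .
$$
Hence each $\Xi_j$, $1\le j\le d$, has expected increment at most $-\kappa'$ between times $0$ and $\nu$ in the flat run. By (P3), for a small $\varepsilon$ independent of $\delta$,
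$$
\mathbb E\,e^{\varepsilon(\Xi_{j,\nu}-\Xi_{j,0})}\le1-\varepsilon\kappa'/2\quad\text{in the flat run.}
$$

*The two runs agree with high probability.* Fix $L$, and work on the event $\{\max_{k\le T}\Gamma_k\le L\}$. By (4.8), up to time $T$ the ratios $s_k/s_0$ and $s_0/s_k$ are at most $K_L$, and $|\tau_j|+h_j/s\le K_L\delta$. Every mean and every offspring $x$ thus satisfies
$$
|x-m_0|\le K_Ls_0,\qquad |x_d-r|\le K_L\delta s_0 .
$$
For small $\delta$, it follows that
$$
|f(x)-r-\varepsilon_0r\,g(x_1/r)|\le K_L\delta s_0 .
$$
So the two runs coincide up to time $T$, unless two offspring of one generation of the flat run have objective values within $K_L\delta s_0/\varepsilon_0$ of each other. By Lemma 4.6, the probability of this tends to zero with $\delta$, uniformly in the initial state. When the runs coincide, the two definitions of $\Xi_1$ differ by at most $K_L\delta$.

On $\{\varsigma>\nu\}$, the variables $e^{\varepsilon(\Xi_{j,\nu}-\Xi_{j,0})}$ are dominated by the integrable variable $\prod_{k\le T}\Gamma_k^K$. Choose $L$ large and then $\delta$ small. For the run on $f$ and $W=\sum_je^{\varepsilon\Xi_j}$, we obtain
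$$
\mathbb E[W_\nu;\ \varsigma>\nu]\le\varrho W_0,\qquad \varrho=1-\varepsilon\kappa'/4,
$$
from every state of $\mathsf R_\delta$.

*Iteration.* Restarting this construction gives stopping times $\nu_n$, with increments in $[1,T]$, such that $\mathbb E[W_{\nu_n};\varsigma>\nu_n]\le\varrho^nW_0$. Suppose that $W_0$ is small. By Markov's inequality, the following two properties hold together with probability at least $1/2$:

- $W_{\nu_n}\le\varrho^{n/2}W_0^{1/2}$ for all $n$ with $\nu_n<\varsigma$;
- $\Gamma_k\le Kk$ for all $k\ge1$.

On this event, the changes within a block are bounded by factors polynomial in $k$. So there is $\tilde\varrho<1$ such that, for all finite $k\le\varsigma$,
$$
s_k+\max_j\frac{h_{j,k}}{s_k}\le KW_0^{1/(2\varepsilon)}\tilde\varrho^{\,k}.
$$
By (1.1) and (4.8), the total variation of $m_k$ and of each $\tau_{j,k}$ up to time $\varsigma$ is then at most $KW_0^{1/(2\varepsilon)}$.

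Start in $\{(m,C)\in\mathsf R_{\delta/2}:W<v_0\}$, with $v_0$ small. The bounds above force $\varsigma=\infty$, and they give the convergence statements. This set is open. It is nonempty because $g(0)=0$: take $m=e_d$ and $C$ diagonal, with $s$ and all $h_j/s$ small. ∎

#### 4.3.3 Proof of Theorem 2.2

Define
$$
p^\dagger(x)=\|x\|_\infty+x_d\,g^\dagger(x_1/x_d)\,\mathbf 1_{\{x_d>0\}},\qquad 
g^\dagger(t)=\sum_{j\ge2}\min\Big\{g_{2j}(t-2^{-j}),\ \big(2^{-j-2}-|t-2^{-j}|\big)_+\Big\}. \tag{4.9}
$$
The summands have disjoint supports in $[0,1/2]$. Thus $g^\dagger$ is nonnegative, $1$-Lipschitz and compactly supported, and $p^\dagger$ is a Lipschitz element of $\mathcal P$.

After the shear $x_1\mapsto x_1-2^{-j}x_d$, the function $p^\dagger$ equals $x_d+x_d\,g_{2j}(x_1/x_d)$ near $e_d$. Given the parameters, choose $j$ so large that Proposition 4.8 applies with $b=2j$. By Lemma 4.1, the open set of that proposition is reached with positive probability from every initial condition. This proves the first claim.

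In particular, $|z_k|\to\infty$ with positive probability from every state. A recurrent irreducible chain has a nonempty absorbing set on which it is Harris recurrent [17, Theorem 9.0.1]. From such a set, it would visit some compact set infinitely often, almost surely. The chain is therefore transient. ∎

#### 4.3.4 Proof of Theorem 2.3

Let $\mathsf C$ be a compact neighborhood of $(0,I)$ in $\mathsf X$. Let $\mathcal O_n$ be the interior of the set of $p\in\mathcal P^1$ for which every invariant probability measure gives mass at most $1/n$ to $\mathsf C$. By Proposition 4.2, every invariant probability measure gives positive mass to $\mathsf C$. So there is none when $p\in\bigcap_n\mathcal O_n$. By Baire's theorem, it suffices to show that each $\mathcal O_n$ is dense.

Let $p_0\in\mathcal P^1$. Interpolating between $p_0$ and its tangent linear form in a thin cone changes $p_0$ arbitrarily little in $C^1$. So we may assume that $p_0$ is linear near a ray. After a linear change of coordinates, which keeps $\mathsf C$ compact, $p_0(x)=x_d$ near $e_d$.

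Let $\phi\ge0$ be a Lipschitz, positively $1$-homogeneous function equal to $x_d\,g(x_1/x_d)$ near $e_d$. Put $p_1=p_0+\varepsilon_0\phi$. Choose $\delta$ so small that the normalized states of $\mathsf R_\delta$ lie outside $\mathsf C$. Lemma 4.1 and Proposition 4.8 give $T$ and $q>0$ such that, for the run on $p_1$,
$$
\mathbb P_\theta(\theta_k\notin\mathsf C\text{ for all }k\ge T)\ge2q,\qquad\theta\in\mathsf C .
$$
Fix an integer $N\ge nT/q$. By (P4) and Fatou's lemma, the probability of avoiding the closed set $\mathsf C$ during $[T,N]$ is lower semicontinuous in $(p,\theta)$, for uniform convergence of $p$ on the sphere. Since $\mathsf C$ is compact, every $p\in\mathcal P$ uniformly close enough to $p_1$ satisfies
$$
\mathbb P_\theta(\theta_k\notin\mathsf C\text{ for }T\le k\le N)\ge q,\qquad\theta\in\mathsf C .
$$

Suppose that the chain of such a $p$ has an invariant law $\pi$, and start it from $\pi$. Each of the events
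$$
\{\theta_i\in\mathsf C,\ \ \theta_{i+k}\notin\mathsf C\text{ for }T\le k\le N\},\qquad 0\le i<N,
$$
has probability at least $q\pi(\mathsf C)$. At most $T$ of them can occur together. Hence $Nq\pi(\mathsf C)\le T$, and $\pi(\mathsf C)\le1/n$.

Every element of $\mathcal P^1$ uniformly close enough to $p_1$ thus belongs to $\mathcal O_n$. Mollifying $\phi$ on the sphere gives such elements at $C^1$ distance at most $K\varepsilon_0$ from $p_0$. Since $\varepsilon_0$ is arbitrary, $\mathcal O_n$ is dense. ∎

## A Additional proofs

**Scaling invariance implies H1.** Let $f$ be continuous and scaling-invariant, with unique minimizer $0$. Suppose that $f(x)\le f(\rho x)$ for some $x\ne0$ and $0<\rho<1$. Iterating gives $f(x)\le f(0)$, a contradiction. So $f$ is strictly increasing along rays.

Let $\varphi(t)=f(te_1)$ for $t\ge0$. For any $x$ and small $t>0$, we have $f(tx)\le f(e_1)$, hence $f(x)\le\varphi(1/t)$. Thus $p=\varphi^{-1}\circ f$ is well defined and continuous. Scaling invariance applied to $f(x)=f(p(x)e_1)$ gives $p(\rho x)=\rho p(x)$. ∎

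**Proof of Lemma 4.1.** Suppose that all offspring at step $j$ equal $m_{j-1}+x_j$. Whatever the objective,
$$
m_n=m_0+\eta\sum_{j\le n}x_j,\qquad C_n=a^nC_0+e^\beta c\sum_{j\le n}a^{n-j}x_jx_j^\top. \tag{A.1}
$$
Two consecutive controls $(x,-x)$ leave the mean unchanged and contribute a positive multiple of $xx^\top$ to $C_n$. So $d$ such pairs can contribute any positive semidefinite matrix.

Let $(m^\circ,C^\circ)\in\mathsf O$. Use $x_1=(m^\circ-m_0)/\eta$, then zero controls, then $d$ pairs. Since $a<1$, we can choose the total length $T$ so that $a^TC_0+e^\beta ca^{T-1}x_1x_1^\top\prec C^\circ$ for all initial conditions in $\mathsf C$. The pairs can then be chosen to reach $(m^\circ,C^\circ)$ exactly.

These controls and the intermediate states range over compact sets. By uniform continuity, the run ends in $\mathsf O$, for every ranking, as soon as all the Gaussian vectors lie within a fixed small distance of their nominal values. The probability of this event is bounded below. ∎

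**Proof of Proposition 4.2.** We use the following smooth case of [11, Theorem 2.2 and Corollary 4.5]. Consider a chain $\theta_{k+1}=F(\theta_k,v_{k+1})$ on a connected manifold, where $F$ is smooth and $v_{k+1}$ has a conditional density that is lower semicontinuous in $(\theta_k,v)$. Call a control sequence *admissible* if it lies in the closure of the set of sequences of positive density. Suppose that there is a state $\theta^*$ such that:

- from every state, $\theta^*$ is reached by admissible sequences of every sufficiently large length;
- the endpoint map from $\theta^*$ has a surjective differential at some admissible sequence.

Then the chain is irreducible and aperiodic, compact sets are small, and every neighborhood of $\theta^*$ is reached with positive probability from every state.

Take $A_k=\sqrt{C_k}$. Let $\mu$ be the number of positive weights, and let $v=(U^{1:\lambda},\dots,U^{\mu:\lambda})$. The map $F$ is smooth. The density of $v$ does not involve $\eta$ or $\beta$, and is computed in [11, Proposition 3.3]. It is lower semicontinuous. Since $p$ is unbounded, it is positive exactly when the $\mu$ objective values are strictly increasing. Every ball contains $\mu$ points with distinct values of $p$, so the sequences used in (A.1) are admissible.

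Let $\theta^*=(0,I)$. The control $x_1=-m_0/\eta$, followed by $d$ suitable pairs, makes the mean zero and the covariance matrix scalar. Zero controls then keep the normalized state at $\theta^*$. This is the first condition.

For the second, choose vectors $u_j$, $j\le d(d+1)/2$, such that the $u_ju_j^\top$ form a basis of the symmetric matrices. From $(0,I)$, apply the pairs $(t_ju_j,-t_ju_j)$ and then a last control $x$. By (A.1),
$$
(m_n,C_n)=\Big(\eta x,\ \ a^nI+\sum_jk_jt_j^2u_ju_j^\top+e^\beta c\,xx^\top\Big),\qquad k_j>0 .
$$
The differential of this map with respect to $(t,x)$ is bijective at $t_j=1$, $x=0$. The corresponding vectors $C_{j-1}^{-1/2}x_j$ depend smoothly on $(t,x)$, and normalization is a submersion onto $\mathsf X$. By the chain rule, the endpoint map has a surjective differential. ∎
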